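# Pipelined Consensus with Polylogarithmic Messages for Decentralized Cubic Newton on Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus-based Newton method averages $d\times d$ Hessians. On a time-varying network with spectral gap $\lambda$, gossip does this with about $d^2/\lambda$ scalars per link: the size of the matrix times the mixing time. We ask whether these two costs must multiply, and show that they add. On any fixed but unknown sequence of connected graphs with gap $\lambda$, the nodes can compute the exact sum of their vectors of $K$ integers in $\widetilde O(1/\lambda+K/b)$ rounds with messages of $\widetilde O(b)$ bits. This holds for every $b\ge1$, and the number of nodes enters both the time and the message length only through logarithms. The dependence on $\lambda$, $K$ and $b$ is optimal up to logarithmic factors. As a consequence, accelerated Cubic Newton runs with vector-sized messages in $\widetilde O(\varepsilon^{-2/7}(1/\lambda+d))$ rounds on general convex objectives with Lipschitz Hessians.

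## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),$$
where node $i$ holds $f_i$ and the communication graph may change in every round.

Agafonov et al. [1] solve it by Cubic Newton steps, averaging gradients and Hessians by gossip. If every graph is connected with spectral gap $\lambda$, an iteration takes $\widetilde O(1/\lambda)$ rounds, each carrying a full matrix. Over links that carry only a vector, this becomes $\widetilde O(d/\lambda)$ rounds. Their vector-only implementation is specific to generalized linear models and requires the feature vectors to be shared. This raises a question:

*Can the entries of a Hessian be pipelined through a time-varying network with short messages, so that the mixing time is paid only once?*

**Gossip and compression.** Chebyshev acceleration replaces $1/\lambda$ by $1/\sqrt\lambda$ on static graphs [2]. This is impossible on general time-varying graphs [3, 4] and partly possible on slowly varying ones [5]. In the bounds for compressed gossip, such as [6], the compression ratio multiplies the network factor.

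**Pipelining on static networks.** A spanning tree sums $K$ coordinates, $b$ at a time, in $O(\mathrm{diameter}+K/b)$ rounds. Tyurin [7] obtains bandwidth-optimal summation by packing trees. Multiscale gossip [8] saves messages on static geometric graphs. These methods use routes that persist, whereas in our model an edge may never appear twice.

**Short messages on time-varying networks.** In the model of Kuhn, Lynch and Oshman [9], network coding broadcasts $k$ indexed items in $O(m+k)$ rounds, using headers of $k$ bits [10]. Summing by broadcast, however, makes every node receive all $mK$ inputs. The sublinear-time aggregation algorithms of [11] need a spanning subgraph that is stable for many rounds.

**Newton methods.** Hessian exchange can be avoided when the local functions are similar [12]. Without a network, the optimal iteration count $\varepsilon^{-2/7}$ is attained by Monteiro–Svaiter acceleration and its refinements [13–15].

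**Our contribution.** We answer the question affirmatively.

| Method | Network | Rounds |
|---|---|---|
| Gossip, as in [1] | time-varying | $K/(b\lambda)$ |
| Chebyshev gossip [2] | static | $K/(b\sqrt\lambda)$ |
| Tree pipeline | static | $\mathrm{diameter}+K/b$ |
| Broadcast of all inputs | time-varying | at least $mK/b$ |
| **This paper, every $b\ge1$** | time-varying | $1/\lambda+K/b$ |

*Table 1. Worst-case rounds to average $K$ coordinates with $\widetilde O(b)$-bit messages on connected graphs, up to logarithmic factors.*

- We compute exact sums in $\widetilde O(1/\lambda+K/b)$ rounds (Theorem 1). Messages may be polylogarithmic in $m$, far too short to describe the topology or to hold a coefficient for every node. The protocol uses no identifiers and no shared randomness.
- We reduce the cost of a Newton iteration from $\widetilde O(d^2/\lambda)$ scalars to $\widetilde O(d^2+1/\lambda)$ bits per link, still within $\widetilde O(1/\lambda)$ rounds (Theorem 2).
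- We show that the additive bound is optimal, and that linear schemes which treat all nodes alike cannot attain it (Section 5).

The protocol combines capped diffusion from local load balancing [16], the Gaussian potential argument of the cut-matching game [17], a telescoping estimator in the spirit of multilevel Monte Carlo [18], and the ratio normalization of Push-Sum [19]. The main new ingredient is Lemma 3. It spreads the distribution of a packet over about $u$ nodes while using each edge at a rate of only $O(u\lambda)$.

**Organization.** Section 2 fixes the model. Section 3 presents the consensus procedure and Section 4 the Newton method. Section 5 gives lower bounds. The proofs are in the Appendix.

## 2. Problem setup and notation

Let $m\ge2$ and $\Pi=\frac1m\mathbf 1\mathbf 1^\top$. We write $\bar y$ for the mean of $y\in\mathbb R^m$. The network assumption is that of [1].

**Assumption 1.** Round $r$ has an undirected graph and a doubly stochastic matrix $W^r$ supported on its edges and the diagonal. There are $\tau\ge1$ and $\lambda\in(0,1)$ such that every product $W^{r+\tau-1}\cdots W^r$ is within $1-\lambda$ of $\Pi$ in operator norm.

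The case $\tau=1$ describes a sequence of connected graphs with gap $\lambda$.

**Communication model.** As in [1], the sequence is deterministic, so it does not depend on the random choices of the nodes. A node knows $m,\tau,\lambda$ and the weights $W^r_{ij},W^r_{ji}$ of its current edges. It knows nothing else about the graphs. In each round it sends one message over each current edge. All messages of a round are simultaneous.

**Assumption 2.** Each $f_i$ is convex, with $L_1$-Lipschitz gradient and $L_{2,i}$-Lipschitz Hessian. The nodes know a common point $x^0$, the constants $L_1$ and $L=\frac1m\sum_iL_{2,i}>0$, and bounds $R\ge\|x^0-x^*\|$ and $G\ge\max_i\|\nabla f_i(x^0)\|$. Here $x^*$ minimizes $f$.

**Steps.** A *step* is a group of $\tau$ consecutive rounds. Its edges are all edges of these rounds, counted with multiplicity. For an edge $e=\{i,j\}$ of round $r$, with an arbitrary orientation, put
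$$w_e=\frac{W^r_{ij}+W^r_{ji}}{4\tau},\qquad \nabla_ey=y_i-y_j,\qquad \chi=\frac{2\tau^2}{\lambda}.$$
The weights at a node sum to at most $1/2$.

**Lemma 1 (Flow inequality).** In every step, for all $\pi,\phi\in\mathbb R^m$ and every set $B$ of edges,
$$\langle\pi,\phi-\bar\phi\mathbf 1\rangle\le\|\pi\|\Big(\chi\sum_{e\notin B}w_e(\nabla_e\phi)^2\Big)^{1/2}+\|\pi\|_1\sum_{e\in B}|\nabla_e\phi| .$$

**The summation task.** Each node holds $K$ integers of absolute value at most $U\ge1$. Every node must learn all $K$ sums, with total failure probability at most $\delta\in(0,1)$. For an integer block size $1\le b\le K$, set
$$T=\chi+\lceil K/b\rceil,\qquad \ell=\lceil\log_2(mKU\chi/\delta)\rceil,\qquad C_0=10^6,\qquad T_0=\lceil C_0\ell T\rceil .$$

The letters $C$ and $c$ denote large and small absolute constants. "With high probability" means with failure probability $2^{-\Omega(\ell)}$, where the implied constant can be raised by enlarging the constants $C$. All union bounds are over $2^{O(\ell)}$ events.

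## 3. Pipelined Consensus

Data travel in *packets*, which are steered by a few scalar control vectors. The control is independent of the data and is shared by all $K$ coordinates. We describe the protocol with real numbers and round them in the proof of Theorem 1.

**Stirring.** A stirring is specified by a set $A$ of nodes and a cap $\gamma>0$. For $\rho\in[0,1]^m$ and an edge $e=\{i,j\}$ of the current step, define
$$F_{i\to j}(\rho)=\min\{w_e(\rho_i-\rho_j)_+,\gamma\},\qquad O_{i\to j}(\rho)=\min\{w_e\rho_i,\gamma\}.$$
Note that $F_{i\to j}\le O_{i\to j}$. The nodes run the capped diffusion
$$h^0=\mathbf 1_A,\qquad h_i^{t+1}=h_i^t+\sum_{e=\{i,j\}}\big(F_{j\to i}(h^t)-F_{i\to j}(h^t)\big).\tag{1}$$

A packet is *red* if it starts in $A$ and *blue* otherwise. In step $t$ a red packet uses $\rho=h^t$ and a blue packet uses $\rho=\mathbf 1-h^t$. A packet at $i$ crosses $e=\{i,j\}$ with probability $F_{i\to j}(\rho)/\rho_i$, where $0/0=0$.

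This needs no handshake. Node $i$ places intervals of lengths $O_{i\to j}(\rho)/\rho_i$ side by side in $[0,1]$, one for each edge as it appears. The packet draws one uniform number per step. If the number falls in an interval, the packet is *offered* on that edge: it is sent together with its offset in the interval. It moves if the offset is below $F_{i\to j}(\rho)/\rho_i$. The endpoints exchange $h_i^t$ and $h_j^t$ in the same round, so both can evaluate this test, and exactly one of them keeps the packet.

Let $Q^t_{is}$ be the probability that a packet started at $s$ is at $i$ after $t$ steps. Put
$$\mathcal E^t=\sum_e\min\{w_e(\nabla_eh^t)^2,\ \gamma|\nabla_eh^t|\}.$$

**Lemma 2 (Stirring).**

1. The matrix $Q^t$ is doubly stochastic, and $Q^t\mathbf 1_A=h^t$.
2. We have $\|h^{t+1}\|^2\le\|h^t\|^2-\mathcal E^t$.
3. If one packet starts at each node, the expected number of offers on any edge, in each direction, is at most $2\gamma$.
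4. For any vector $y$, the nodes can compute all the vectors $Q^ty$ with two extra scalars per message.

**Routers.** A *router of level $u$* is a sequence of phases. In each phase the nodes run at most $\ell$ stirrings in parallel for $T_0$ steps, with cap $\gamma=u/T$.

Each packet independently skips the phase with probability $1/2$. Otherwise it picks one of the stirrings uniformly, picks a duration from a prescribed law, and follows that stirring for that many steps. The phase therefore has transition matrix $\frac12(I+Q)$, where $Q$ is an average of matrices $Q^t$.

Let $P$ be the product of the phase matrices. It is doubly stochastic and depends only on the graphs and on the *control randomness* used to choose the sets $A$. We use two routers.

*The spreader.* Let $\theta$ be the power of two with $C_0\ell/u\le\theta^2<4C_0\ell/u$. If $\theta\ge1$, do nothing. Otherwise start from $Z=I$ and run $C\ell^6$ phases of the following form.

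1. Estimate the squared norm of each row $i$ of $Z$ by the mean of $(Zg)_i^2$ over $C\ell$ fresh standard Gaussian vectors $g$. Set the row to zero if the estimate is below $4\theta^2$.
2. Take $x=Zg$ for one more fresh $g$. For each $a\in\{1,\frac12,\dots,\theta\}$ run the stirring with $A=\{i:x_i\ge a\}$. Durations are uniform on $\{0,\dots,T_0-1\}$.
3. Replace $Z$ by $\frac12(I+Q)Z$.

The matrix $Z$ is never stored. Node $i$ draws entry $i$ of all the Gaussian vectors at the outset, and the nodes maintain each $Zg$ by Lemma 2.

**Lemma 3 (Spreading).** If $1\le u\le m$, then with high probability the spreader satisfies $\sum_sP_{is}^2\le\Lambda/u$ for every $i$, where $1\le\Lambda=O(\ell^{13})$.

*The mixer.* Run $C\ell^2$ phases. In each phase take $x=Pg+\epsilon_0g'$, where $P$ is the product so far, $g$ and $g'$ are fresh Gaussian vectors, and $\epsilon_0=2^{-C\ell}$. The vectors $Pg$ are maintained as above.

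Every node then draws a uniform priority. For $T_0$ steps the nodes flood the largest priority together with the value $x_{i^*}$ of its owner. They then run one stirring with $A=\{i:x_i>x_{i^*}\}$ and duration $T_0$.

**Lemma 4 (Mixing).** If $u\ge\min\{m,T\}$, then with high probability the mixer satisfies $\|P-\Pi\|_F\le1/(16\sqrt m)$.

**The Method.** A router of level $u$ has room for about $1/u$ packets per node and block. We therefore sample the data at that rate and amplify each sample by $u$. Every sample is paired with its negative, which preserves the sum exactly. The lower levels then smooth out the sampling noise.

Put $J=\lceil\log_2\min\{m,T\}\rceil$ and $q=1024\Lambda(J+1)^2$.

> **Algorithm 1: Pipelined Consensus**
>
> 1. Split the coordinates into $\lceil K/b\rceil$ blocks. Append to each block a *weight* coordinate equal to $1$. Make $C\ell$ copies of every block. All copies share the routers, and their packets use independent randomness.
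> 2. Repeat the following *sweep* $C\ell$ times. For a given copy, $x_s$ denotes its value at node $s$ at the start of the sweep.
>    - For $j=J,J-1,\dots,0$ run *stage $j$*:
>      - For every copy, each node $s$ creates $\mathrm{Poisson}(q2^{-j})$ pairs of packets, with values $+2^jx_s/q$ and $-2^jx_s/q$.
>      - The new negative packets stay where they are. All other packets pass independently through a new router of level $2^j$. It is the mixer if $j=J$ and the spreader otherwise.
>      - If $j>0$, every packet splits into two packets of half its value.
>    - Every node adds the packets it holds to the corresponding copies.
> 3. For each block, a node selects the copy with the largest weight. It divides the other coordinates by that weight, multiplies by $m$, and rounds to integers.

**Convergence Analysis.** Call the routers *good* if they all satisfy the conclusions of Lemmas 3 and 4. On each coordinate of a copy, a sweep acts by the same random matrix $M$. For a random vector $x\in\mathbb R^m$, put $[x]=\max_i(\mathbb Ex_i^2)^{1/2}$.

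**Lemma 5 (One sweep).** Fix good routers. Then $\Pi M=\Pi$, and $[Mx-\Pi x]\le\frac18[x]$ for every $x$ independent of $M$.

**Lemma 6 (Load).** With high probability, every message contains $O(\ell^{17})$ packets.

**Theorem 1.** Let Assumption 1 hold, and let $1\le b\le K$. Algorithm 1 can be run with messages of $O(b\ell^{19})$ bits so that, with probability at least $1-\delta$, every node outputs all $K$ sums exactly after
$$O\Big(\Big(\frac{\tau^3}{\lambda}+\frac{\tau K}{b}\Big)\ell^9\Big)$$
rounds. For connected graphs this is $\widetilde O(1/\lambda+K/b)$.

## 4. Accelerated Cubic Newton with Pipelined Consensus

Exact sums of rounded derivatives are identical at all nodes. The iterates are then identical too, and no consensus on iterates is needed.

For the outer method we use the damped Monteiro–Svaiter scheme of Carmon et al. [14], with a fixed regularization guess. Its rate is known. We include a proof to account for the rounding errors.

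For $N$ iterations, set
$$\nu=\frac{64LR\ln(N+1)}{N^{3/2}},\qquad \eta=\frac{\nu R}{8N^2}.$$
The nodes round gradient entries to multiples of $\eta/\sqrt d$ and Hessian entries to multiples of $\nu/d$. They average the results by Algorithm 1. This gives common $\hat g(\cdot)$ and $\hat H(\cdot)$ with
$$\|\hat g-\nabla f\|\le\eta,\qquad \|\hat H-\nabla^2f\|_{\mathrm{op}}\le\nu/2 .$$

> **Algorithm 2.** Set $v^0=x^0$ and $A_0=0$. For $k=0,\dots,N-1$:
>
> 1. Put $\alpha_k=\frac12+\sqrt{\frac14+\nu A_k}$ and $y^k=(1-1/\alpha_k)x^k+v^k/\alpha_k$.
> 2. Let $s^k$ minimize $\langle\hat g(y^k),s\rangle+\frac12\langle\hat H(y^k)s,s\rangle+\frac\nu2\|s\|^2+\frac L3\|s\|^3$.
> 3. Put $z^k=y^k+s^k$, $\nu_k=\nu+L\|s^k\|$ and $A_{k+1}=A_k+\alpha_k/\nu_k$.
> 4. Put $x^{k+1}=x^k+\dfrac{\alpha_k^2}{\nu_kA_{k+1}}(z^k-x^k)$.
> 5. Let $v^{k+1}$ be the projection of $v^k-(\alpha_k/\nu_k)\hat g(z^k)$ onto the ball of radius $R$ around $x^0$.

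**Theorem 2.** Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, all nodes compute the same point $x^N$, and
$$f(x^N)-f(x^*)\le\frac{4096\,LR^3\ln(N+1)}{N^{7/2}}.$$
With $\widetilde O(b)$-bit messages, an $\varepsilon$-solution is therefore reached in
$$\widetilde O\Big(\Big(1+\Big(\frac{LR^3}{\varepsilon}\Big)^{2/7}\Big)\Big(\frac{\tau^3}\lambda+\frac{\tau d^2}b\Big)\Big)$$
rounds. The quantities $m$, $L_1$, $G$ and $1/\delta$ enter only through logarithms.

Take $\tau=1$. With $b=d$ an iteration lasts $\widetilde O(1/\lambda+d)$ rounds. So when $d\le1/\lambda$, vector-sized messages match the round count of full-matrix gossip up to logarithms. With $b=\lceil\lambda d^2\rceil$ an iteration lasts $\widetilde O(1/\lambda)$ rounds and uses $\widetilde O(d^2+1/\lambda)$ bits per link.

## 5. Lower Bounds

Both terms of Theorem 1 are necessary. The network in the next statement is the rotating star of [3].

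**Proposition 1.** For every $\lambda\le1/3$ there is a network satisfying Assumption 1 with $\tau=1$ with the following property. Any protocol that sums $K$ binary coordinates with probability at least $2/3$, using messages of at most $B\ge1$ bits, needs $\Omega(1/\lambda+K/B)$ rounds.

Call a protocol *uniform linear* if all nodes apply the same fixed linear operations to their memories, and the only communication is multiplication of $b$ scalars per round by the mixing matrix. Examples are Chebyshev gossip and gossip with a fixed sequence of linear compressors common to all nodes.

**Proposition 2.** Let $\lambda\le1/2$. Suppose a uniform linear protocol on $K$ coordinates leaves identical inputs unchanged. Suppose also that it reduces $\|X-\Pi X\|_F$ by a factor of at least $2$, for every input $X\in\mathbb R^{m\times K}$ and every static symmetric mixing matrix with gap at least $\lambda$. Then it needs $\Omega(K/(b\sqrt\lambda))$ rounds.

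## 6. Conclusion and Discussion

On a time-varying network, the size of the Hessian and the mixing time contribute additively to the cost of consensus. This remains true when messages are only polylogarithmic in the size of the network.

The result has several limitations. The logarithmic factors are large and we have not optimized them, so the protocol is not yet a practical replacement for gossip. For large $\tau$ we obtain the term $\tau^3/\lambda$ where one might hope for $\tau/\lambda$. The analysis needs the graphs to be independent of the nodes' random choices. Finally, Theorem 2 sends a new Hessian in every iteration, and we do not claim that this is optimal.

## Appendix: Proofs

For a doubly stochastic $Q$ and a matrix or vector $Z$ with rows $z_i$, write
$$\mathcal D_Q(Z)=\sum_{i,j}Q_{ij}\|z_i-z_j\|^2=2\langle Z,(I-Q)Z\rangle .$$
We denote the standard normal density by $\varphi$. For a standard normal $\xi$ we use $\Pr(|\xi|>s)\le e^{-s^2/2}$.

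### A. Proofs for the routers

**Proof of Lemma 1.** Let $V$ be the product of the matrices $W^r$ of the step, and let $y\perp\mathbf 1$. Run the Markov chain with these matrices from the uniform distribution, and apply Cauchy–Schwarz to the $\tau$ increments of $y$ along it. Together with Assumption 1 this gives
$$2\lambda\|y\|^2\le\mathcal D_V(y)\le\tau\sum_r\mathcal D_{W^r}(y)=4\tau^2\sum_ew_e(\nabla_ey)^2 .$$
So the Laplacian $\mathcal L$ with weights $w_e$ has gap at least $1/\chi$.

Solve $\mathcal L\psi=\pi-\bar\pi\mathbf 1$ and define the currents $I_e=w_e\nabla_e\psi$. Then
$$\langle\pi,\phi-\bar\phi\mathbf 1\rangle=\sum_eI_e\nabla_e\phi,\qquad \sum_ew_e(\nabla_e\psi)^2\le\chi\|\pi\|^2 .$$

Consider an edge $e=\{i,j\}$ with $\psi_i>\psi_j$, and let $S=\{k:\psi_k\ge\psi_i\}$. All currents leaving $S$ are nonnegative. They sum to $\sum_{k\in S}(\pi_k-\bar\pi)\le\|\pi\|_1$. Hence $|I_e|\le\|\pi\|_1$. Use this bound on $B$ and Cauchy–Schwarz outside $B$. ∎

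**Proof of Lemma 2.** Update (1) reads $h^{t+1}=(I-\tilde{\mathcal L})h^t$, where $\tilde{\mathcal L}$ is the Laplacian with weights $\min\{w_e,\gamma/|\nabla_eh^t|\}$. Its weighted degrees are at most $1/2$. Thus $h^t\in[0,1]^m$ and $0\preceq\tilde{\mathcal L}\preceq I$. Since $\langle h^t,\tilde{\mathcal L}h^t\rangle=\mathcal E^t$, claim 2 follows.

The vector $\mathbf 1-h^t$ also obeys (1), because $F_{i\to j}(\mathbf 1-h)=F_{j\to i}(h)$. Start one packet at each node. By induction, the expected numbers of red and blue packets at $i$ are $h^t_i$ and $1-h_i^t$. This gives claim 1. The expected number of offers of each color is $O_{i\to j}(\rho)\le\gamma$, which gives claim 3.

For claim 4, split $y$ into its parts on $A$ and outside $A$. Move the fraction $F_{i\to j}(\rho)/\rho_i$ of each part along each edge, with $\rho$ chosen by color. The two parts add up to $Q^ty$. ∎

The next lemma is the potential argument of [17].

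**Lemma 7.** Let $Z$ be a fixed matrix with $m$ rows, and let $g$ be a standard Gaussian vector. Let $Q$ be a random doubly stochastic matrix, which may depend on $g$. Then
$$\|\tfrac12(I+Q)Z\|_F^2\le\|Z\|_F^2-\tfrac14\mathcal D_Q(Z).$$
If $\mathbb E\mathcal D_Q(Zg)\ge\alpha\|Z\|_F^2$ with $0<\alpha\le1$, then
$$\mathbb E\mathcal D_Q(Z)\ge\frac{\alpha\|Z\|_F^2}{4\ln(8m/\alpha)}.$$

*Proof.* For the first claim, expand the square and use $\|QZ\|_F\le\|Z\|_F$.

For the second, put $r=2\ln(8m/\alpha)$. Write $\langle z_i-z_j,g\rangle^2=\|z_i-z_j\|^2\xi_{ij}^2$ with $\xi_{ij}$ standard normal, and bound $\xi_{ij}^2\le r+(\xi_{ij}^2-r)_+$. We have $Q_{ij}\le1$, $\mathbb E(\xi_{ij}^2-r)_+\le2e^{-r/2}$ and $\sum_{i,j}\|z_i-z_j\|^2\le2m\|Z\|_F^2$. Therefore
$$\mathbb E\mathcal D_Q(Zg)\le r\,\mathbb E\mathcal D_Q(Z)+\tfrac\alpha2\|Z\|_F^2 .\qquad ∎$$

**Proof of Lemma 3.** If $\theta\ge1$, then $u<4C_0\ell$ and $P=I$ suffices. Assume $\theta<1$.

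Throughout the construction, $0\le Z\le P$ entrywise, where $P$ is the product so far. So all row and column sums of $Z$ are at most $1$.

By concentration of chi-squared variables, with high probability every row norm is estimated within a factor of $2$. In that case the deleted rows have norm below $4\theta$, and the surviving rows have norm in $[\theta,1]$.

Condition on the history up to the end of item 1 of a phase. Assume that $Z\ne0$ and that its nonzero rows have norm at least $\theta$. Put $\sigma_i=\|z_i\|$, $\Psi=\|Z\|_F^2$ and $x=Zg$. We will prove
$$\mathbb E\mathcal D_Q(x)\ge c\,\ell^{-4}\Psi .\tag{2}$$

*Step 1: choice of a scale.* There are at most $\ell$ thresholds. Hence for one of them, $a$, the set $\mathcal H=\{i:a\le\sigma_i<2a\}$ has size $n\ge1$ with
$$\Psi\le4\ell a^2n .$$
Consider the stirring with $A=\{i:x_i\ge a\}$. Chebyshev's inequality gives $\mathbb E|A|\le4\ell n$. Put $\varepsilon_t=\mathbb E\mathcal E^t$. By Lemma 2,
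$$\mathbb E\|h^t\|^2\le4\ell n,\qquad \frac1{T_0}\sum_{t<T_0}\varepsilon_t\le\frac{4\ell n}{T_0}.\tag{3}$$

Define the correlation $\Gamma_t=\mathbb E\sum_{i\in\mathcal H}x_ih_i^t$. Initially,
$$\Gamma_0=\sum_{i\in\mathcal H}\sigma_i\varphi(a/\sigma_i)\ge\varphi(1)\,an\ge0.24\,an .\tag{4}$$
We show that most of this correlation is lost at a typical time.

*Step 2: projection onto linear functions of $g$.* Fix $t$ and let $y_i=\mathbb E[h_i^tg]\in\mathbb R^m$. Then $\Gamma_t=\sum_{i\in\mathcal H}\langle z_i,y_i\rangle$. Bessel's inequality gives $\|y_i\|^2\le\mathbb E(h_i^t)^2$. Hence $\|y_i\|\le1$ and $\sum_i\|y_i\|^2\le4\ell n$.

Call an edge of step $t$ *saturated* if $w_e|\nabla_eh^t|>\gamma$. Define
$$\alpha_e^2=\mathbb E\big[(\nabla_eh^t)^2;\ e\text{ not saturated}\big],\qquad \beta_e=\big\|\mathbb E\big[g\,\nabla_eh^t;\ e\text{ saturated}\big]\big\| .$$
Bessel's inequality gives $\|\nabla_ey\|\le\alpha_e+\beta_e$, and clearly $\sum_ew_e\alpha_e^2\le\varepsilon_t$.

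For a unit vector $\zeta$ we have $\mathbb E(|\langle\zeta,g\rangle|-3\sqrt\ell)_+\le2^{-3\ell}$. Since $|\nabla_eh^t|\le1$, it follows that
$$\beta_e\le3\sqrt\ell\;\mathbb E\big[|\nabla_eh^t|;\ e\text{ saturated}\big]+2^{-3\ell}.$$
A step has at most $\tau m^2$ edges, so
$$\sum_e\beta_e\le\frac{3\sqrt\ell\,\varepsilon_t}\gamma+\frac1m .\tag{5}$$
Let $B=\{e:\beta_e>\alpha_e\}$. Then $\|\nabla_ey\|\le2\beta_e$ on $B$, and $\|\nabla_ey\|\le2\alpha_e$ outside $B$.

*Step 3: one flow inequality for each column.* Put $\kappa=a/100$. For each $s\in\{1,\dots,m\}$, define vectors on the nodes by
$$\pi^s_i=Z_{is}\mathbf 1[i\in\mathcal H],\qquad \phi^s_i=(y_i(s)-\kappa)_+ .$$
We have $\|\pi^s\|_1\le1$, $\sum_s\|\pi^s\|_1\le n$ and $\sum_s\|\pi^s\|^2\le4a^2n$. In particular,
$$\Gamma_t\le\kappa n+\sum_s\langle\pi^s,\phi^s\rangle .$$
Apply Lemma 1 to each pair $(\pi^s,\phi^s)$ with the set $B$, and sum over $s$. Three terms arise.

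- *The means.* Since $(y-\kappa)_+\le y^2/(4\kappa)$, they contribute at most $\sum_s\bar\phi^s\le\ell n/(m\kappa)$.
- *Edges outside $B$.* By Cauchy–Schwarz in $s$, they contribute at most $(4a^2n)^{1/2}(4\chi\varepsilon_t)^{1/2}$.
- *Edges in $B$.* At each node $i$, at most $\kappa^{-2}$ of the numbers $\phi_i^s$ are nonzero. Hence $\sum_s|\nabla_e\phi^s|\le\sqrt2\,\|\nabla_ey\|/\kappa\le3\beta_e/\kappa$.

Now use (5), average over $t$ using (3), and divide by $an$:
$$\frac1{anT_0}\sum_{t<T_0}\Gamma_t\le\frac1{100}+\frac{100\ell}{a^2m}+8\sqrt{\frac{\chi\ell}{T_0}}+\frac{3600\,\ell^{3/2}}{a^2\gamma T_0}+\frac{300}{a^2m}.$$
Since $a^2\ge C_0\ell/u$, $u\le m$ and $\gamma=u/T$, we have $a^2m\ge C_0\ell$ and $a^2\gamma T_0\ge C_0^2\ell^2$. Also $T_0\ge C_0\ell\chi$. The right-hand side is therefore below $0.04$.

*Step 4: lost correlation forces movement.* Let $Q_a=T_0^{-1}\sum_{t<T_0}Q^t$ for this stirring. By Step 3 and (4),
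$$\mathbb E\sum_{i\in\mathcal H}x_i(\mathbf 1_A-Q_a\mathbf 1_A)_i\ge an/5 .$$
We have $\mathbb E\sum_{i\in\mathcal H}x_i^2\le4a^2n$, and Jensen's inequality gives $\|\mathbf 1_A-Q_a\mathbf 1_A\|^2\le\mathcal D_{Q_a}(\mathbf 1_A)$. Cauchy–Schwarz now yields
$$\mathbb E\mathcal D_{Q_a}(\mathbf 1_A)\ge n/100 .$$

Put $\Delta=a/(6400\ell)$. If exactly one of $i,j$ lies in $A$, then $|x_i-x_j|\ge\Delta$ or $|x_i-a|<\Delta$. Thus
$$\mathcal D_{Q_a}(\mathbf 1_A)\le\Delta^{-2}\mathcal D_{Q_a}(x)+|\{i:|x_i-a|<\Delta\}| .$$
Since $r^3\varphi(r)\le1/2$, the density of $x_i$ on $[a/2,\infty)$ is at most $4\sigma_i^2/a^3$. So the last term has expectation at most $8\Delta\Psi/a^3\le n/200$. Therefore
$$\mathbb E\mathcal D_{Q_a}(x)\ge\Delta^2n/200\ge c\,\ell^{-3}\Psi .$$
As $Q\ge Q_a/\ell$ entrywise, (2) follows.

*Step 5: conclusion.* By (2) and Lemma 7, each phase multiplies the expectation of $\|Z\|_F^2$, restricted to the event that all estimates so far are accurate, by at most $1-c\ell^{-5}$. Initially $\|Z\|_F^2=m$, and $\theta^2\ge1/m$. By Markov's inequality, after $p=C\ell^6$ phases we have $\|Z\|_F\le\theta$ with high probability.

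The difference $P-Z$ is a sum of $p$ terms. Each is a doubly stochastic matrix times the matrix of rows deleted in one phase, so its rows have norm at most $4\theta$. Hence the rows of $P$ have norm at most $(4p+1)\theta$. The square of this bound is $O(\ell^{13}/u)$. ∎

**Proof of Lemma 4.** The product of the mixing matrices over $T_0$ steps has all entries at least $1/m-(1-\lambda)^{T_0}>0$. So flooding reaches every node.

Apply Lemma 1 with $\phi=h^t$, with $\pi=h^t-\bar h^t\mathbf 1$, and with $B$ the set of saturated edges:
$$\|\pi\|^2\le\|\pi\|\sqrt{\chi\mathcal E^t}+m\mathcal E^t/\gamma .$$
If $u\ge m$, then $m/\gamma\le T$. If $u\ge T$, then no edge is saturated and the last term is absent. In both cases $\|\pi\|^2\le3T\mathcal E^t$. The mean of $h^t$ is constant, so by Lemma 2 each step multiplies $\|\pi\|^2$ by at most $1-1/(3T)$. Hence every entry of $Q\mathbf 1_A=h^{T_0}$ is within $1/8$ of $|A|/m$.

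The entries of $x$ are almost surely distinct, and $i^*$ is uniform and independent of $x$. So, given $x$, we have $m/4\le|A|\le3m/4$ with probability at least $1/3$. In that case every row of $Q$ gives weight at least $1/8$ both to $A$ and to its complement. Therefore
$$\mathcal D_Q(x)\ge\tfrac18\sum_i(x_i-x_{i^*})^2\ge\tfrac18\|x-\bar x\mathbf 1\|^2 .$$

Apply the second part of Lemma 7 to the $m\times2m$ matrix $(I-\Pi)(P\ \ \epsilon_0I)$, with $\alpha=1/24$. It gives
$$\mathbb E\mathcal D_Q(P)+2m\epsilon_0^2\ge c\,\ell^{-1}\|P-\Pi\|_F^2 .$$
By the first part of Lemma 7, a phase takes $\Psi=\|P-\Pi\|_F^2$ to a value with conditional expectation at most $(1-c/\ell)\Psi+m\epsilon_0^2$. Iterate over the $C\ell^2$ phases and apply Markov's inequality. ∎

### B. Proofs for Pipelined Consensus

**Proof of Lemma 5.** Packets are created in pairs of total value zero. Moving and splitting preserve the total. Hence $\Pi M=\Pi$.

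Let $P_j$ be the router matrix of stage $j$. Put $S_0=I$ and $S_j=P_0\cdots P_{j-1}$. For $j\ge1$ the rows of $S_j$ are convex combinations of the rows of $P_{j-1}$. Therefore
$$\sum_k(S_j)_{ik}^2\le2\Lambda2^{-j}\qquad(0\le j\le J).\tag{6}$$

Let $y^j$ be the vector of total packet values at the nodes after stage $j$, with $y^{J+1}=0$. Given $x$ and the earlier stages, $y^j$ has mean $P_jy^{j+1}+(P_j-I)x$. So $S_j(x+y^j)$ is a martingale as $j$ decreases. It starts at $S_JP_Jx$ and ends at $Mx$.

Consider coordinate $i$ of its increment in stage $j$. The old packets move independently. An old packet of value $\xi$ that lands at the random node $k$ contributes variance at most $\xi^2\mathbb E(S_j)_{ik}^2$. The new pairs at node $s$, of values $\pm\xi$, form an independent compound Poisson sum with variance
$$q2^{-j}\xi^2\,\mathbb E\big((S_j)_{ik}-(S_j)_{is}\big)^2\le q2^{-j}\xi^2\,\mathbb E\big((S_j)_{ik}^2+(S_j)_{is}^2\big).$$
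So the second moment of the increment is at most the expected sum of $\xi^2(S_j)_{ik}^2$ over all packets, where $k$ is the position after routing.

Every packet of stage $j$ has value $\pm2^jx_s/q$ for some $s$, and the routing is independent of $x$. By double stochasticity, the expected number of packets at any node, before or after the routing of stage $j$, is at most
$$2(J+1)q2^{-j}.\tag{7}$$
By (6) and (7), the second moment of the increment is at most
$$\frac{4^j[x]^2}{q^2}\cdot2(J+1)q2^{-j}\cdot2\Lambda2^{-j}=\frac{4\Lambda(J+1)}q[x]^2 .$$
Summing over the $J+1$ stages gives $[Mx-S_JP_Jx]\le[x]/16$.

Finally, $S_JP_J-\Pi=S_J(P_J-\Pi)$. By Lemma 4 its rows have $\ell_1$ norm at most $1/16$. Hence $[S_JP_Jx-\Pi x]\le[x]/16$. ∎

**Proof of Lemma 6.** Fix the routers, a round in stage $j$, and an edge with a direction. Let $o(s)$ be the probability that a packet entering the router at $s$ is offered there. Each phase preserves the uniform distribution, so Lemma 2 gives $\sum_so(s)\le2^{j+1}/T$.

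Let $Y$ be the sum of $o(\cdot)$ over the positions of all packets just before the routing of stage $j$. There are at most $C\ell T$ copies of blocks. By (7),
$$\mathbb EY\le4C\ell(J+1)q=O(\ell^{17}).$$

The created pairs form a Poisson process, and their families evolve independently. A pair created in stage $j'\ge j$ has $2^{j'-j+1}$ descendants in stage $j$. It therefore contributes at most $2^{j'+2}/T\le8$ to $Y$. It follows that $\mathbb Ee^{Y/8}\le e^{\mathbb EY/4}$.

Given the positions, the number $X$ of offers is a sum of independent indicators with mean at most $Y$. Thus
$$\mathbb Ee^{X/16}\le\mathbb Ee^{Y/8}\le e^{\mathbb EY/4}.$$
So $X\le4\mathbb EY+C\ell$ with high probability. A union bound over edges and rounds completes the proof. ∎

**Proof of Theorem 1.**

*Cost.* There are $O(\ell)$ sweeps, each with $O(\ell)$ stages. A stage has $O(\ell^6)$ phases of $O(\ell T)$ steps. This gives $O(\tau T\ell^9)$ rounds. A message contains $O(\ell^8)$ control scalars and, by Lemma 6, $O(\ell^{17})$ packets of $b+O(1)$ scalars each. A run that would exceed this budget is counted as a failure.

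*Correctness with real numbers.* The routers are good with high probability, so fix good routers. Then the sweep matrices $M_1,\dots,M_n$ of a copy are independent, and different copies are independent.

Write one input coordinate as $\bar x\mathbf 1+x_\perp$. Its final value is $\bar x\,\omega+r$, where $\omega=M_n\cdots M_1\mathbf 1$ is the weight vector and $r=M_n\cdots M_1x_\perp$.

Sweeps preserve sums, so Lemma 5 gives $[r]\le2U8^{-n}$. It also shows that $e_k=[M_k\cdots M_1\mathbf 1-\mathbf 1]$ satisfies $e_k\le(1+e_{k-1})/8$. Hence $e_n\le1/7$ and $\Pr(\omega_i<1/2)\le4/49$.

There are $C\ell$ copies and $n=C\ell$ sweeps. So with high probability, for every node and block some copy has $\omega_i\ge1/2$, and all copies have $|r_i|\le1/(16m)$ in every coordinate. Each output is then within $1/8$ of the true sum before the final rounding.

*Finite precision.* Round every real number to a multiple of $\epsilon_1=2^{-C\ell^2}$ before it is sent. The sender also uses the rounded value, so the two endpoints of an edge still agree on every move. Run this protocol and the exact one with the same random numbers, and mark rounded quantities by hats. We bound the errors up to the first discrete decision on which the two runs differ.

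Update (1) is monotone and commutes with adding constants. It is therefore nonexpansive in the maximum norm, and $\|\hat h^t-h^t\|_\infty\le T_0\epsilon_1$. For $F=F_{i\to j}(\rho)$,
$$\rho_i\Big|\frac F{\rho_i}-\frac{\hat F}{\hat\rho_i}\Big|\le|F-\hat F|+|\rho_i-\hat\rho_i|\le2T_0\epsilon_1,$$
and the same holds for $O_{i\to j}$. This has two consequences.

- In the exact run, a packet is at $i$ with a given color with probability at most $\rho_i$. So each of its offers and moves differs between the runs with probability at most $2^{O(\ell)}\epsilon_1$.
- Each colored part of a transported vector $y$ has absolute value at most $\rho_i\|y\|_\infty$ at $i$. Also, stochastic matrices do not increase $\ell_1$ errors. So the errors in the Gaussian test vectors accumulate additively. They stay below $2^{O(\ell)}\epsilon_1$ with high probability.

The control decisions compare quantities of four kinds: $x_i$ with $a$, a norm estimate with $4\theta^2$, two entries of $x$ in the mixer, and two priorities. In the exact run, each difference has density $2^{O(\ell)}$ in a neighborhood of zero of radius $2^{-O(\ell)}$. This uses $a\ge\theta\ge m^{-1/2}$ and the term $\epsilon_0g'$. So each comparison differs between the runs with probability at most $2^{O(\ell)}\epsilon_1$.

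With high probability there are $2^{O(\ell)}$ packets in total, and then no decision differs. In that case the sweep matrices have entries bounded by $2^{O(\ell)}$. Over $O(\ell)$ sweeps, payloads stay below $2^{O(\ell^2)}$ and their errors stay below $2^{O(\ell^2)}\epsilon_1$. For large $C$ the outputs are unchanged. Every scalar takes $O(\ell^2)$ bits, which gives the stated message length. ∎

### C. Proof for the Newton method

**Proof of Theorem 2.** First assume that all sums are correct. Write $s=s^k$, $g=\hat g(z^k)$ and $\theta_k=\nu/\nu_k\in(0,1]$.

Optimality of $s$ and the Lipschitz Hessian give $\|g+\nu_ks\|\le2\eta+\frac12\nu_k\|s\|$. Squaring, and using $\eta\|s\|\le2\eta^2/\nu_k+\nu_k\|s\|^2/8$, we get
$$\langle g,s\rangle+\frac{\|g\|^2}{2\nu_k}+\eta\|s\|\le\frac{6\eta^2}{\nu_k}-\frac{\nu_k}8\|s\|^2 .\tag{8}$$

We have $\nu A_k=\alpha_k^2-\alpha_k$ and $A_{k+1}=(1-\theta_k)A_k+\alpha_k^2/\nu_k$. Put $E_k=f(x^k)-f(x^*)$. Convexity gives
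$$\begin{aligned}A_{k+1}E_{k+1}-A_kE_k&\le\frac1{\nu_k}\Big(\alpha_k^2f(z^k)-(\alpha_k^2-\alpha_k)f(x^k)-\alpha_kf(x^*)\Big)\\&\le\frac1{\nu_k}\big\langle\nabla f(z^k),\ \alpha_k^2s+\alpha_k(v^k-x^*)\big\rangle .\end{aligned}$$

Let $\Phi_k=A_kE_k+\frac12\|v^k-x^*\|^2$. Replace $\nabla f(z^k)$ by $g$, using $\|v^k-x^*\|\le2R$. Then use nonexpansiveness of the projection and (8):
$$\Phi_{k+1}-\Phi_k\le-\frac{\alpha_k^2}8\|s^k\|^2+\frac{6\alpha_k^2\eta^2}{\nu^2}+\frac{2\alpha_k\eta R}\nu .$$

We have $\alpha_0=1$ and $(\alpha_{k+1}-\alpha_k)(\alpha_{k+1}+\alpha_k-1)=\theta_k\alpha_k$. Hence
$$\theta_k/2\le\alpha_{k+1}-\alpha_k\le\theta_k .\tag{9}$$
In particular $\alpha_k\le k+1$. By the choice of $\eta$, the error terms sum to at most $R^2/2$. Thus
$$\Phi_N+\frac18\sum_{k<N}\alpha_k^2\|s^k\|^2\le R^2 .\tag{10}$$

Call iteration $k$ *long* if $L\|s^k\|>\nu$. For such $k$ we have $1/\theta_k<2L\|s^k\|/\nu$. So (10) gives $\sum_{\text{long}}\alpha_k^2/\theta_k^2\le32L^2R^2/\nu^2$. From (9), $\sum_k\theta_k/\alpha_k\le4\ln(N+1)$. By Hölder's inequality, the number of long iterations is at most
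$$\Big(\frac{32L^2R^2}{\nu^2}\Big)^{1/3}\big(4\ln(N+1)\big)^{2/3}=\frac N2 .$$

Each remaining iteration increases $\alpha_k$ by at least $1/4$. Hence $\alpha_N\ge1+N/8$ and $A_N\ge N^2/(64\nu)$. The bound on $E_N$ now follows from (10).

By (10), $\|s^k\|\le3R$ for all $k$, so all query points lie within $4NR$ of $x^0$. The integers to be summed are therefore bounded by
$$U=1+\sqrt d\,(G+4NRL_1)/\eta+dL_1/\nu .$$
Apply Theorem 1 to the $2N$ summations, with $K=d^2+d$ and failure probability $\delta/(2N)$. ∎

### D. Proofs of the lower bounds

**Proof of Proposition 1.** Let $m=\lfloor1/\lambda\rfloor\ge3$. Every graph is a star, and the center cycles through the nodes $3,\dots,m$. Take $W=I-\mathcal L/m$, where $\mathcal L$ is the Laplacian of the star. Its gap is $1/m\ge\lambda$. Give node 1 a uniformly random vector in $\{0,1\}^K$, and give all other nodes zero.

By induction, in each of the first $m-2$ rounds the center has learned nothing about this vector when it sends its messages. So node 2 needs more than $m-2$ rounds.

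Node 2 is always a leaf. For fixed randomness it therefore has at most $2^{(B+1)r}$ possible outputs after $r$ rounds. Hence $(B+1)r\ge K-1$. ∎

**Proof of Proposition 2.** Suppose the protocol takes $r$ rounds, and put $n=br$. Consider the component $x\in\mathbb R^K$ of the input along an eigenvector of $W$ with eigenvalue $\mu$.

The corresponding transmitted scalars $s\in\mathbb R^n$ satisfy $s=B_1x+\mu B_2s$, and the output is $B_3x+\mu B_4s$. The matrices $B_1,\dots,B_4$ are fixed, and $B_2$ is strictly lower triangular. By the Schur complement formula, the map from input to output has determinant
$$p(\mu)=\det\begin{pmatrix}I-\mu B_2&-B_1\\ \mu B_4&B_3\end{pmatrix}.$$
This is a polynomial of degree at most $n$.

Identical inputs are preserved, so $p(1)=1$. Taking $W=\mu I+(1-\mu)\Pi$ shows that $|p(\mu)|\le2^{-K}$ on $[0,1-\lambda]$. The extremal property of Chebyshev polynomials gives
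$$1\le2^{-K}\Big(\frac{1+\sqrt\lambda}{1-\sqrt\lambda}\Big)^n\le2^{-K}e^{3n\sqrt\lambda}.$$
Hence $r\ge K\ln2/(3b\sqrt\lambda)$. ∎
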